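\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\title{Intractability of Stabilizing Stochastic LQR Design from Primal-Dual Optimization and Computational Complexity Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to connect reinforcement learning (RL) with optimization is to pose the discounted stochastic linear-quadratic regulator (LQR) problem over stabilizing state-feedback gains and to solve it by duality. This leads to the discounted Riccati gain, whose closed-loop spectral radius is below $\gamma^{-1/2}$, where $\gamma$ is the discount factor, but need not be below one. We prove that no efficient method can repair this defect unless $\mathrm{P}=\mathrm{NP}$. For every rational $\gamma\in(0,1)$, every $r<\gamma^{-1/2}$ and every $\alpha\ge2$, it is NP-hard to distinguish two cases. In the first, a deadbeat gain costs at most $1+1/\alpha$ times the Riccati value. In the second, every gain with closed-loop spectral radius at most $r$ costs at least $\alpha$ times that value. The difficulty comes neither from a structure imposed on the gain nor from poor conditioning. The hard plants are $x_{k+1}=Ax_k+u_k+w_k$ with stage cost $|x|^2+\kappa|u|^2$, and $\kappa$, the norm and the row sparsity of $A$, the precision of its entries and the settling time are all bounded independently of the dimension. The best approximation ratio attainable in polynomial time is therefore $\kappa^{\Theta(1)}$, and no efficiently checkable dual can close the gap unless $\mathrm{NP}=\mathrm{coNP}$. The main tool is a lossless filter bank through which an arbitrary gain acts almost like a real diagonal gain.
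\end{abstract}

\section{Introduction}

Reinforcement learning (RL) searches for a policy with a small long-term cost, and it usually discounts that cost. Control engineering also requires the policy to stabilize the plant. The linear-quadratic regulator (LQR) is the simplest setting in which both demands appear, and it has become a standard benchmark for RL \cite{recht}. Although its cost is not convex in the gain, policy iteration (PI) \cite{hewer} and policy gradient methods \cite{fazel} converge globally.

Duality offers an explanation of this good behavior. Building on \cite{yao,lee}, Li et al.\ \cite{li} pose the discounted stochastic LQR problem over the gains with $\rho(A+BF)\le1$. They rewrite it with a Lyapunov equality constraint, argue that the duality gap vanishes, and identify the resulting primal-dual iteration with PI. This line of work is continued in \cite{jiang} for multiplicative noise. However, a discounted Lyapunov equation certifies only $\rho(A+BF)<\gamma^{-1/2}$. The iteration therefore solves a relaxation of the problem posed in \cite{li}, and the solution of that relaxation can be destabilizing \cite{postoyan}.

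Several remedies have been proposed. One can raise the discount factor until stability is reached \cite{perdomo}, but this changes the objective. De Brusse et al.\ \cite{debrusse} keep the discount factor and ask how to construct a near-optimal stabilizing state feedback. They give sufficient linear matrix inequalities and a stabilizing variant of PI, and they leave the quantification of near-optimality for future work. After a rescaling, the same question is the older problem of quadratic optimal control with the poles confined to a disk \cite{haddad,siva}.

The known negative results concern restricted gains. Blondel and Tsitsiklis \cite{blondel} show that stabilization is NP-hard when the entries of the gain must lie in given intervals. Static output feedback stabilization was recently proved NP-hard \cite{lofberg,barkai}, strongly NP-hard \cite{ahmadi,liu}, and complete for the existential theory of the reals \cite{liu}. The proofs of strong hardness use numbers that grow polynomially with the dimension. In the problem of \cite{li}, by contrast, the whole state is measured, the gain has no prescribed structure, and a stabilizing gain is given. Two questions arise. Can some better primal-dual formulation or RL algorithm solve this problem? Can it do so at least approximately, for well-conditioned plants?

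We answer both questions in the negative. The contributions are as follows.
\begin{enumerate}
\item We show that it is NP-hard to tell whether stability is almost free or arbitrarily expensive (Theorem~\ref{thm:main}). The theorem holds for every rational discount factor, and its range of spectral radii cannot be enlarged. The good gain is deadbeat, while the lower bound covers every radius below the value $\gamma^{-1/2}$ that the Riccati gain always guarantees.
\item The hard instances are fully actuated, and all their parameters are independent of the dimension. Thus no algorithm attains a constant approximation ratio in time polynomial in the dimension, whatever its dependence on condition numbers. With control weight $\kappa$, the best polynomial-time ratio is $\kappa^{\Theta(1)}$, and efficiently checkable lower bounds obey the same limit (Corollary~\ref{cor}).
\item We introduce a way to impose structure on an unstructured gain. A lossless filter bank built from an expander lets certain diagonal gains pass unchanged. It makes every other gain of comparable Frobenius norm act almost like one of them (Lemma~\ref{lem:filter}). A Poisson integral then detects instability in a way that tolerates errors in the Frobenius norm.
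\end{enumerate}

Several ingredients are borrowed. We use the PCP theorem \cite{almss,feige} and Kazhdan's property (T) \cite{bekka}. Obtaining expansion on matrices from group representations is standard \cite{harrow}, and the action on projective planes appears in \cite{ozawa}. Cascades of lossless sections \cite{vaid}, the sensitivity of long Jordan chains \cite{moro} and Poisson integral constraints \cite{freud} are classical. Liu \cite{liu} also encodes equations by nilpotency and separates terms with Sidon sets.

Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:main} computes its dual value and states the main result. Section~\ref{sec:con} constructs the hard instances, and Section~\ref{sec:ana} analyzes them. Section~\ref{sec:end} concludes. Two technical proofs are placed in the appendices.

\emph{Notations:} $Z'$ is the transpose of $Z$, also for complex $Z$, and $Z^{\Hh}$ is the conjugate transpose. We write $\rho(Z)$, $\|Z\|$, $\|Z\|_\Fr$ and $\|Z\|_1$ for the spectral radius and the operator, Frobenius and trace norms. An isometry is a matrix with $Z^{\Hh}Z=I$. A rational matrix has \emph{complexity at most $t$} if its entries have a common denominator at most $t$ and each row and column has at most $t$ nonzero entries. The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend at most on the fixed numbers $\gamma,r,\mu,\varrho$ introduced below. Running times refer to the Turing model.

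\section{Problem Formulation and Preliminaries}\label{sec:pre}

Consider the system
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\R^n,\quad u_k\in\R^m .
\end{equation}
The noises $w_k\sim\mathcal N(0,\sigma_w^2)$ are independent of each other and of $x_0$. Put $\tilde z=\mathbb E[x_0x_0']$ and $\Sigma=\tilde z+\frac{\gamma}{1-\gamma}\sigma_w^2$, where $\gamma\in(0,1)$. The feedback $u_k=Fx_k$ has the cost
\begin{equation}
J(F)=\sum_{k\ge0}\gamma^k\,\mathbb E[x_k'Qx_k+u_k'Ru_k]=\tr[(Q+F'RF)S_F],
\end{equation}
where $S_F=\sum_{k\ge0}\gamma^k(A+BF)^k\Sigma\,((A+BF)')^k\succeq\Sigma$. As in \cite{li}, let $\mathcal F=\{F:\rho(A+BF)\le1\}$.

\begin{problem}[Stochastic LQR Problem \cite{li}]\label{prob}
Find a gain in $\mathcal F$ whose cost is $J_p=\inf_{F\in\mathcal F}J(F)$.
\end{problem}

\begin{assumption}
The pair $(A,B)$ is stabilizable, and $Q,R,\tilde z\succ0$.
\end{assumption}

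Without the constraint $F\in\mathcal F$, the optimal cost is $J^*=\tr(X^*\Sigma)$. It is attained by the Riccati gain
\begin{equation}\label{eq:ric}
F^*=-\gamma(R+\gamma B'X^*B)^{-1}B'X^*A,
\end{equation}
where $X^*\succ0$ solves the discounted algebraic Riccati equation. This gain satisfies $\rho(A+BF^*)<\gamma^{-1/2}$. Completion of squares gives, whenever $\rho(A+BF)<\gamma^{-1/2}$,
\begin{equation}\label{eq:diff}
J(F)-J^*=\tr\big[(F-F^*)'(R+\gamma B'X^*B)(F-F^*)S_F\big].
\end{equation}
Since $\mathcal F$ is closed, it follows that $J_p=J^*$ if and only if $F^*\in\mathcal F$.

\begin{example}
Take $A=2$, $B=Q=\Sigma=1$, $R=\kappa$ and $\gamma=1/8$. Then $J^*\le J(0)=2$. Every $F\in\mathcal F$ has $|F|\ge1$, so $J_p\ge1+\kappa$. Hence the Riccati gain need not solve Problem~\ref{prob}, and $J_p/J^*$ is unbounded.
\end{example}

We call an instance \emph{standard} if $B=Q=I_n$, $R=\kappa I_n$ and $\tilde z=\sigma_w^2=(1-\gamma)I_n$, so that $\Sigma=I_n$. It is specified by $(A,\kappa)$. Suppose that $\|A\|\le\mu<\gamma^{-1/2}$, and put $g=(1-\gamma\mu^2)^{-1}$. Comparison with $F=0$, together with \eqref{eq:ric}, gives
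\begin{equation}\label{eq:basic}
I\preceq X^*\preceq gI,\qquad n\le J^*\le gn,\qquad \|F^*\|\le g/\kappa .
\end{equation}

For $\beta,r\ge1$, a \emph{$(\beta,r)$-solution} of Problem~\ref{prob} is a gain with $J(F)\le\beta J_p$ and $\rho(A+BF)\le r$. For instance, $F^*$ is always a $(1,\gamma^{-1/2})$-solution.

We use the following form of the PCP theorem.

\begin{lemma}[{\cite{almss}, \cite[Section 2.1]{feige}}]\label{lem:pcp}
There are $\eta_0>0$ and a polynomial-time map from 3-CNF formulas $\varphi$ to formulas $\hat\varphi$ with three literals per clause and five occurrences per variable, with the following property. If $\varphi$ is satisfiable, so is $\hat\varphi$. Otherwise, every assignment violates at least an $\eta_0$ fraction of the clauses of $\hat\varphi$.
\end{lemma}

\section{Duality Gap and Main Result}\label{sec:main}

\subsection{Primal-Dual Formulation}

Problem~\ref{prob} minimizes $\tr[(Q+F'RF)S]$ over $F\in\mathcal F$ and $S\succeq0$, subject to $S=\Sigma+\gamma(A+BF)S(A+BF)'$. With a symmetric multiplier $X$ for this equation, the Lagrangian is
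\[
\mathcal L(X,F,S)=\tr(X\Sigma)+\tr\big[\big(Q+F'RF+\gamma(A+BF)'X(A+BF)-X\big)S\big].
\]
Let $J_d=\sup_X\inf_{F\in\mathcal F,\,S\succeq0}\mathcal L(X,F,S)$. Although stability is kept in the domain of $F$, the dual value does not register it.

\begin{proposition}
Every standard instance with $n\ge2$ has $J_d=J^*$.
\end{proposition}

\begin{proof}
The infimum equals $\tr X$ if $X\preceq I+\kappa F'F+\gamma(A+F)'X(A+F)$ for all $F\in\mathcal F$, and it is $-\infty$ otherwise. The matrix $X^*$ satisfies this condition, so $J_d\ge J^*$.

Conversely, let $X$ satisfy it. For linearly independent $x,y$, some nilpotent matrix $A+F$ maps $x$ to $y$. Thus $x'Xx\le|x|^2+\kappa|y-Ax|^2+\gamma y'Xy$, and by continuity this holds for all $x,y$. Taking $y=(A+F^*)x$ and iterating gives $X\preceq X^*$.
\end{proof}

\subsection{Hardness of the Stochastic LQR Problem}

From now on, fix rational numbers $\gamma\in(0,1)$ and $1\le r<\mu<\gamma^{-1/2}$.

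\begin{theorem}\label{thm:main}
There is a deterministic algorithm that receives a 3-CNF formula $\varphi$ and an integer $\alpha\ge2$, runs in time polynomial in $|\varphi|$ and $\alpha$, and returns a standard instance $(A,\kappa)$ with the following properties.
\begin{enumerate}
\item $\|A\|\le\mu$, and $A$ has complexity at most $\alpha^C$. The weight $\kappa\le\alpha^C$ is an integer that does not depend on $\varphi$.
\item If $\varphi$ is satisfiable, there are a gain $F$ and an integer $T\le\alpha^C$ with
\[
\|A+F\|\le\mu,\qquad (A+F)^T=0,\qquad J(F)\le(1+1/\alpha)J^* .
\]
\item If $\varphi$ is unsatisfiable, every $F\in\R^{n\times n}$ with $\rho(A+F)\le r$ satisfies
\[
J(F)\ge\kappa\|F\|_\Fr^2\ge\alpha gn\ge\alpha J^* .
\]
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:con} and~\ref{sec:ana}. We first record its consequences.

\begin{corollary}\label{cor}
There is $\delta_0>0$ such that, for every sufficiently large fixed integer $\kappa$, the following hold on the standard instances $(A,\kappa)$ with $\|A\|\le\mu$.
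\begin{enumerate}
\item The gain $F=-A$ is a $(1+\kappa\mu^2,1)$-solution.
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a $(\kappa^{\delta_0},r)$-solution.
\item Unless $\mathrm{NP}=\mathrm{coNP}$, no sound system of polynomial-size certificates, checkable in polynomial time, always proves a lower bound on $J_p$ of at least $\kappa^{-\delta_0}J_p$.
\end{enumerate}
If $\kappa$ is part of the input, finding an $(n^{\delta_0},r)$-solution is NP-hard, even with all numbers written in unary.
\end{corollary}

\begin{proof}
The first statement follows from $J(-A)=n+\kappa\|A\|_\Fr^2$ and $J_p\ge n$.

Next, apply Theorem~\ref{thm:main} with $\alpha=\lfloor\kappa^{1/C}\rfloor$. It returns a weight $\kappa_0\le\kappa$, which we raise to $\kappa$. Costs grow by a factor of at most $\kappa/\kappa_0$. Put $t=(\kappa/\kappa_0)\alpha gn$. If $\varphi$ is satisfiable, then $J_p\le3t/(2\alpha)$, so every $(\alpha/2,r)$-solution has $\kappa\|F\|_\Fr^2<t$. If $\varphi$ is unsatisfiable, every such solution has $\kappa\|F\|_\Fr^2\ge t$. Since $\kappa^{\delta_0}\le\alpha/2$ for a small $\delta_0$, the second statement follows. In the unsatisfiable case we also have $J_p\ge t$. A certificate as in the third statement would then prove $J_p\ge2t/\alpha$, and hence unsatisfiability.

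For the last claim, take $\alpha=|\varphi|$ and decrease $\delta_0$ if necessary.
\end{proof}

\begin{remark}
The undiscounted problem with data $(\sqrt\gamma A,I,I,\kappa I/\gamma)$ and gain $\sqrt\gamma F$ has the same cost. So Theorem~\ref{thm:main} also shows that static $\mathcal H_2$ state feedback with the poles confined to $|z|\le r_0$ has no constant-factor approximation, for each $r_0\in(0,1)$, unless $\mathrm P=\mathrm{NP}$. Moreover, the model is known exactly in all these results, so trajectories can be simulated. Statement 2 of Corollary~\ref{cor} therefore extends to randomized model-free algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{remark}

\begin{remark}
It matters that Problem~\ref{prob} asks for a constant gain. On the same instances, one may apply $-A$ at every $T$-th step and $F^*$ at all other steps. This periodic law is deadbeat. Since $\|A+F^*\|\le\mu$, completion of squares bounds its excess cost by $O(\kappa T(\gamma\mu^2)^Tn)$.
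\end{remark}

\section{Construction of Hard Instances}\label{sec:con}

Theorem~\ref{thm:main} will follow from a statement about a single matrix. It says that, even for sparse contractions, it is hard to tell being close to nilpotent from being far from every matrix of smaller spectral radius. Distances are measured on the scale $\sqrt n$ of the matrix itself.

\begin{proposition}\label{prop:core}
Fix $\varrho\in(0,1)$. Given $\varphi$ and an integer $M\ge2$, one can compute in time polynomial in $|\varphi|$ and $M$ an $n\times n$ matrix $\cA$ and a rational $\varepsilon\in[M^{-C},M^{-2}]$ as follows. The matrix has $\|\cA\|\le1$ and complexity at most $M^C$, and $\varepsilon$ does not depend on $\varphi$.
\begin{enumerate}
\item If $\varphi$ is satisfiable, some real $\cX$ has $\|\cX\|\le1$, $\|\cX-\cA\|_\Fr^2=\varepsilon n$, and $\cX^T=0$ with $T\le M^C$.
\item Otherwise, every real $\cX$ with $\rho(\cX)\le\varrho$ has $\|\cX-\cA\|_\Fr^2>M^2\varepsilon n$.
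\end{enumerate}
\end{proposition}

We first encode $\varphi$ by a diagonal gain. We then remove the diagonal restriction with a filter bank, and finally realize the whole loop as one contraction.

\subsection{Problem Reformulation}

Introduce a real unknown $\xi_v$ for each variable of $\hat\varphi$, and one slack unknown for each clause. Define affine forms $\ell_1,\dots,\ell_\nu$ as follows. Each unknown contributes the form $\xi_v$. Each clause contributes the form $l_1+l_2+l_3+\xi_{\rm slack}-1$, where $l_j=\pm\xi_v$ represents its $j$-th literal.

\begin{lemma}\label{lem:forms}
If $\varphi$ is satisfiable, some sign vector $\xi$ has $\ell_e(\xi)^2=1$ for all $e$. Otherwise, every real $\xi$ has $|\ell_e(\xi)^2-1|\ge1/4$ for at least $\eta\nu$ indices $e$, where $\eta=\eta_0/15$.
\end{lemma}

\begin{proof}
In a satisfied clause, $l_1+l_2+l_3\in\{-1,1,3\}$, so a suitable sign of the slack makes the clause form equal to $\pm1$.

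For the converse, call a form good if $|\ell_e^2-1|<1/4$. Its value is then within $1/4$ of $\pm1$. Round $\xi$ to signs, and consider a violated clause. If the forms of its three variables and its slack are good, the clause form is below $-9/4+5/4-1=-2$. So each violated clause involves a form that is not good. Each form is involved in at most five clauses, and $\nu$ is at most three times the number of clauses.
\end{proof}

Write $\ell_e=\ell_e(0)+\sum_{j=1}^4c_{ej}\xi_{v(e,j)}$ with $c_{ej}\in\{0,\pm1\}$. A form $\xi_v$ is padded by repeating $v$ with zero coefficients. Let $\Omega$ be the set of \emph{ports} $(e,i,j)$ with $e\le\nu$, $i\le2$, $j\le4$. The port $(e,i,j)$ belongs to the unknown $v(e,j)$, so each unknown has at most $18$ ports. Choose a prime $\mathfrak q\in[|\Omega|,2|\Omega|]$, and put
\[
D=\mathfrak q^2+\mathfrak q+1,\qquad p=8\nu D,\qquad q=2\nu D .
\]
Let $\Delta(\xi)=\mathrm{diag}(\xi_{v(e,j)})_{(e,i,j)\in\Omega}\otimes I_D$, and let $\cD\subset\R^{p\times p}$ be the space of all these matrices.

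We define $Y_0\in\R^{q\times q}$, $Y_1\in\R^{q\times p}$ and $Y_2\in\R^{p\times q}$ by the following formulas, each tensored with $I_D$:
\[
Y_0=\bigoplus_e\begin{bmatrix}0&\ell_e(0)+1\\ \ell_e(0)-1&0\end{bmatrix},\quad
(Y_1u)_{(e,3-i)}=2\sum_jc_{ej}u_{(e,i,j)},\quad
(Y_2x)_{(e,i,j)}=\tfrac12x_{(e,i)} .
\]
Then $\|Y_0\|\le2$, $\|Y_1\|\le4$, and $Y_2$ is an isometry. Put $Y(\Delta)=Y_0+Y_1\Delta Y_2$. The matrix $Y(\Delta(\xi))$ consists of $D$ copies of each block
\begin{equation}\label{eq:block}
Y^{(e)}=\begin{bmatrix}0&\ell_e(\xi)+1\\ \ell_e(\xi)-1&0\end{bmatrix},\qquad (Y^{(e)})^2=(\ell_e(\xi)^2-1)I_2 .
\end{equation}
In the satisfiable case, some sign vector therefore gives $Y(\Delta(\xi))^2=0$. In the other case, the next lemma supplies a robust witness against nilpotency. It needs only a mean-square bound on $\xi$, and it uses that $\xi$ is real.

\begin{lemma}[Determinant Test]\label{lem:test}
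Suppose that $\varphi$ is unsatisfiable, $M\ge2$, $\Delta\in\cD$ and $\|\Delta\|_\Fr\le M\sqrt p$. Then there is $\zeta\in\mathbb C$ such that
\begin{gather}
cM^{-2}\le|\zeta|\le1,\qquad \|(I-\zeta Y(\tilde\Delta))^{-1}\|\le CM^4\quad\text{for all }\tilde\Delta\in\cD,\label{eq:adm}\\
\log|\det(I-\zeta Y(\Delta))|\le-cM^{-2}p .\label{eq:neg}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Delta=\Delta(\xi)$ and $\ell_e=\ell_e(\xi)$. By the Cauchy--Schwarz inequality, $\nu^{-1}\sum_e\ell_e^2\le5+20M^2$. The function
\[
\phi(y)=\frac1\nu\sum_e\log\left|\frac{y^2-\ell_e^2}{y^2-1}\right|
\]
is harmonic and bounded for $\mathrm{Im}\,y\ge1$, and it is of order $|y|^{-2}$ at infinity. At $y_0=\sqrt5+2\ii$ we have $y_0^2=1+\ii\sqrt{80}$. Hence Lemma~\ref{lem:forms} gives
\[
\phi(y_0)=\frac1{2\nu}\sum_e\log\Big(1+\frac{(\ell_e^2-1)^2}{80}\Big)\ge\eta_1:=\frac\eta2\log\Big(1+\frac1{1280}\Big).
\]
Also $\int_\R\phi(a+\ii)\,da=0$. Indeed, the derivative of $\int_{-t}^t\log|(a+\ii)^2-x^2|\,da$ with respect to $x\in\R$ is $2\log|(t+x+\ii)/(t-x+\ii)|$, which tends to zero locally uniformly as $t\to\infty$. Subtracting the Poisson formula for $\pi\phi(y_0)$ yields
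\begin{equation}\label{eq:poisson}
\int_\R\phi(a+\ii)\psi(a)\,da\le-\pi\eta_1,\qquad \psi(a)=1-\frac1{1+(a-\sqrt5)^2}\in[0,1].
\end{equation}

We now cut off the tails. Write $\log^-t=\max(0,-\log t)$. For $y=a+\ii$ and real $x$, we have $|y^2-x^2|\ge|a^2-x^2|$ and $|y^2-1|\le a^2+2$. So the $e$-th logarithm in $\phi$ is at least $-\log^-|1-\ell_e^2/a^2|-2/a^2$. Moreover, $\int_u^\infty\log^-|1-t^{-2}|\,dt\le C/u$ for all $u>0$. Substituting $a=|\ell_e|t$ gives
\[
\int_{|a|>a_0}\phi(a+\ii)\psi(a)\,da\ge-\frac C{a_0}\Big(1+\frac1\nu\sum_e\ell_e^2\Big).
\]
Take $a_0=CM^2$ so large that the right side is at least $-\eta_1$. By \eqref{eq:poisson}, some $y=a+\ii$ with $|a|\le a_0$ has $\phi(y)\le-\eta_1/(2a_0)$.

Choose $\zeta$ with $\zeta^2=1/(y^2-1)$. The bounds on $|\zeta|$ follow from $1\le|y^2-1|\le a_0^2+2$. By \eqref{eq:block}, $\det(I-\zeta Y^{(e)})=(y^2-\ell_e^2)/(y^2-1)$. So the left side of \eqref{eq:neg} equals $p\phi(y)/8$, which proves \eqref{eq:neg}. Finally, $|y^2-x^2|\ge\max(1,|x|)$ for every real $x$. Whatever the real value of $\ell_e$, it follows that
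\[
\|(I-\zeta Y^{(e)})^{-1}\|=\frac{\|I+\zeta Y^{(e)}\|}{|\det(I-\zeta Y^{(e)})|}\le\frac{(2+|\ell_e|)(a_0^2+2)}{\max(1,|\ell_e|)}\le CM^4.\qedhere
\]
\end{proof}

\subsection{Lossless Filter Bank}

The space $\cD$ can be described robustly by a fixed number of commutation relations.

\begin{lemma}\label{lem:gap}
One can compute in polynomial time symmetric signed permutation matrices $U_1,\dots,U_{15}\in\R^{p\times p}$ that commute with $\cD$ and satisfy
\[
\min_{\Delta\in\cD}\|K-\Delta\|_\Fr\le C\max_j\|K-U_jKU_j\|_\Fr\qquad\text{for all }K\in\R^{p\times p}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

The next lemma is the key step. The idea is that a constant gain cannot follow a code that changes with frequency.

\begin{lemma}[Filter Bank]\label{lem:filter}
Let $1/\lambda\ge2$ be an integer, and put $s=\lambda^{-2}$. In time polynomial in $p$ and $1/\lambda$, one can compute $W(\omega)=\sum_{j=0}^dW_j\omega^j$ with $W_j\in\mathbb Q^{sp\times p}$. The integer $d\le\lambda^{-C}$ does not depend on $\varphi$, each $W_j$ has complexity at most $\lambda^{-C}$, and the following hold.
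\begin{enumerate}
\item $W(1/\omega)'W(\omega)=I_p$, and $(I_s\otimes\Delta)W(\omega)=W(\omega)\Delta$ for all $\Delta\in\cD$.
\item For every $K\in\R^{sp\times sp}$ with $\|K\|_\Fr\le M\sqrt{sp}$, there are $\omega_0$ with $|\omega_0|=1$ and $\Delta\in\cD$ such that
\[
\|\Delta\|_\Fr\le M\sqrt p,\qquad \|W(\omega_0)^{\Hh}KW(\omega_0)-\Delta\|_\Fr\le2\lambda M\sqrt p .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Give $\R^{p\times p}$ the Frobenius inner product. The maps $\mathcal P_j(Z)=(Z+U_jZU_j)/2$ are orthogonal projections that fix $\cD$. Let $\mathcal E$ be the orthogonal projection onto $\cD$. For $Z_0\perp\cD$, put $Z_j=\mathcal P_j(Z_{j-1})$ and
\[
t^2=\|Z_0\|_\Fr^2-\|Z_{15}\|_\Fr^2=\sum_{j=1}^{15}\|Z_j-Z_{j-1}\|_\Fr^2 .
\]
Since $Z_j$ commutes with $U_j$, we have $\|Z_0-U_jZ_0U_j\|_\Fr\le2\|Z_0-Z_j\|_\Fr\le2\sqrt{15}\,t$. Lemma~\ref{lem:gap} gives $\|Z_0\|_\Fr\le Ct$, that is, $\|Z_{15}\|_\Fr\le(1-c)\|Z_0\|_\Fr$. Extend $U_j$ and $\mathcal P_j$ periodically in $j$. For some $j_0=O(\log(1/\lambda))$, the map $\mathcal T=\mathcal P_{j_0}\cdots\mathcal P_1$ then satisfies $\|\mathcal T-\mathcal E\|\le\lambda$.

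Let $P_j^\pm=(I\pm U_j)/2$ and $d_0=2^{j_0}$. Define
\[
V(\omega)=(P_1^++\omega P_1^-)(P_2^++\omega^2P_2^-)\cdots(P_{j_0}^++\omega^{2^{j_0-1}}P_{j_0}^-).
\]
This polynomial has degree below $d_0$, commutes with $\cD$, and satisfies $V(1/\omega)'V(\omega)=I$. Its coefficients are the products $P_1^\pm\cdots P_{j_0}^\pm$, which have complexity at most $d_0$. Since $\mathcal P_j(Z)=P_j^+ZP_j^++P_j^-ZP_j^-$, the mean of $V^{\Hh}ZV$ over the unit circle is $\mathcal T(Z)$.

For $a=1,\dots,s$, put $e_a=sd_0+a$ and $f_a=2d_1(a+2sa^2)$, where $d_1=e_sd_0$. Let $W(\omega)$ be the column of the $s$ blocks $\lambda\,\omega^{f_a}V(\omega^{e_a})$. The first statement and the size bounds follow at once.

For the second statement, split $K$ into $p\times p$ blocks $K_{ab}$, and put $\bar K=s^{-1}\sum_aK_{aa}$. Then $\|\bar K\|_\Fr\le M\sqrt p$. On the unit circle, $W^{\Hh}KW-\mathcal T(\bar K)=s^{-1}\sum_{a,b}Z_{ab}(\omega)$, where
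\[
Z_{ab}=\omega^{f_b-f_a}V(\omega^{e_a})^{\Hh}K_{ab}V(\omega^{e_b})\quad(a\ne b),\qquad
Z_{aa}=V(\omega^{e_a})^{\Hh}K_{aa}V(\omega^{e_a})-\mathcal T(K_{aa}).
\]
No two of these Laurent polynomials share a power of $\omega$, for the following reasons.
\begin{itemize}
\item The exponents in $Z_{ab}$ differ from $f_b-f_a$ by less than $d_1$. For $a\neq b$, the integer $(b-a)+2s(b^2-a^2)$ is nonzero and determines $(a,b)$, because $|b-a|<s$.
\item The exponents in $Z_{aa}$ are $e_at$ with $0<|t|<d_0$. If $e_at=e_b\tilde t$, then $t$ and $\tilde t$ have the same sign, and $sd_0|t-\tilde t|=|b\tilde t-at|<sd_0$. Thus $t=\tilde t$ and $a=b$.
\end{itemize}
The mean of $\|Z_{ab}\|_\Fr^2$ is at most $\|K_{ab}\|_\Fr^2$. By Parseval's identity, some $\omega_0$ therefore satisfies
\[
\|W(\omega_0)^{\Hh}KW(\omega_0)-\mathcal T(\bar K)\|_\Fr\le\|K\|_\Fr/s\le\lambda M\sqrt p .
\]
It remains to take $\Delta=\mathcal E(\bar K)$.
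\end{proof}

\subsection{State-Space Implementation}

Fix a rational $\theta\in(\sqrt\varrho,1)$. Let $h$, $L\ge hd+3$, $H$ and $N\ge2$ be positive integers, to be chosen below. On registers $y_1,\dots,y_{L+hd}\in\R^q$, define
\[
(A_0y)_1=Y_0y_L,\qquad (A_0y)_{i+1}=y_i,\qquad C_0y=\sum_{j=0}^dW_jY_2\,y_{L-2+hj}.
\]
For $u\in\R^{sp}$, let $B_0u$ have the entry $Y_1W_j'u$ in register $1+hj$ for $0\le j\le d$, and zeros elsewhere. For $i\le L$ and $i'\ge i$, block $(i',i)$ of $(I-\omega A_0)^{-1}$ is $\omega^{i'-i}(I-\omega^LY_0)^{-1}$. With $\Gamma(\zeta)=\zeta Y_2(I-\zeta Y_0)^{-1}Y_1$, it follows that
\begin{equation}\label{eq:G}
G(\omega):=\omega^3C_0(I-\omega A_0)^{-1}B_0=W(\omega^h)\,\Gamma(\omega^L)\,W(\omega^{-h})' .
\end{equation}

Let $\mathbf e_1,\dots,\mathbf e_N$ be the unit vectors of $\R^N$, and put $\tau=\theta^N$ and $b=\tau/H^2$. Define
\begin{equation}\label{eq:A}
A_1=\begin{bmatrix}0&HC_0&0\\0&A_0&HB_0\\0&0&0\end{bmatrix},\qquad
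\cS=\sum_{i<N}\mathbf e_i\mathbf e_{i+1}'\otimes I_{n_1},\qquad
\cA=\cS+\mathbf e_N\mathbf e_1'\otimes\tau A_1 .
\end{equation}
Here $A_1$ has size $n_1=2sp+(L+hd)q$, and $\cA$ has size $n=Nn_1$. The factor $H$ makes the lower left block of $A_1$ far more sensitive to perturbations than the other blocks. The shift $\cS$ spreads this amplification over $N$ steps, so that $\cA$ is a contraction.

Let $\Pi_1,\Pi_3\in\R^{n_1\times sp}$ embed the first and third block coordinates of $A_1$. Define $u(z),v(z)\in\mathbb C^N$ by $u_i=z^{i-1}$ and $v_i=z^{N-i}$. Put
\[
\Phi=\frac{u(\theta)}{|u(\theta)|}\otimes\Pi_1,\qquad \Psi=|u(\theta)|\,v(\theta)\otimes\Pi_3 .
\]
Both matrices are real, $\Phi$ is an isometry, and $\|\Psi\|\le(1-\theta^2)^{-1}$. Near the real point $\theta$, the resolvent of $\cA$ reproduces every combination of a filter frequency $\omega_0$ and a test point $\zeta$.

\begin{lemma}\label{lem:real}
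Let $\delta\in(0,1)$. There are integers $h,L,H\le(M/(\lambda\delta))^C$ and $N_0\le C\log(M/(\lambda\delta))$, independent of $\varphi$, such that the following holds for all $N\ge N_0$. We have $\tau(\|A_1\|+1)\le1$. For every $\omega_0$ with $|\omega_0|=1$ and every $\zeta$ satisfying \eqref{eq:adm}, there is $z$ with $|z|\ge\theta$ such that
\begin{gather}
\det(I-\cA/z)=\det(I-\zeta Y_0),\label{eq:det0}\\
b(zI-\cA)^{-1}=\Phi W(\omega_0)\Gamma(\zeta)W(\omega_0)^{\Hh}\Psi'+\Theta,\qquad \|\Theta\|\le\delta,\quad\|\Theta\|_\Fr\le\delta\sqrt p .\label{eq:res}
\end{gather}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

\section{Analysis of Hard Instances}\label{sec:ana}

\subsection{Proof of Proposition~\ref{prop:core}}

It is enough to prove the second statement with $(1-\theta^2)M$ in place of $M$, since $M$ can then be enlarged by a constant factor. Let $c_1$ be the reciprocal of a sufficiently large integer constant. Take
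\[
\lambda=c_1M^{-11},\qquad \delta=c_1M^{-12}/s,
\]
and take $h,L,H,N_0$ from Lemma~\ref{lem:real}. Let $N\ge N_0$ be a sufficiently large constant multiple of $\lceil\log M\rceil$. Then $\|\cA\|\le1$, and $\cA$ has complexity at most $M^C$. Put $\varepsilon=b^2sp/n$. This number lies in $[M^{-C},M^{-2}]$. It does not depend on $\varphi$, because $n/p$ does not.

We will use the following consequence of $|\det(I+Z)|\le\exp\|Z\|_1$:
\begin{equation}\label{eq:pert}
\log|\det(P+Z)|\le\log|\det P|+\|P^{-1}\|\,\|Z\|_1 .
\end{equation}

\paragraph{Step 1: the satisfiable case.}
Let $\Delta=\Delta(\xi)$ for the sign vector of Lemma~\ref{lem:forms}, so that $Y(\Delta)^2=0$. Put
\[
K=I_s\otimes\Delta,\qquad A_K=A_1+H^{-2}\Pi_3K\Pi_1',\qquad \cX=\cS+\mathbf e_N\mathbf e_1'\otimes\tau A_K .
\]
Then $\|\cX\|\le1$ and $\|\cX-\cA\|_\Fr^2=b^2sp=\varepsilon n$. Write $\zeta=\omega^L$ and $\mathcal R=(I-\omega A_1)^{-1}$, so that $\omega H^{-2}\Pi_1'\mathcal R\Pi_3=G(\omega)$. By Lemma~\ref{lem:filter}, $W(\omega^{-h})'KW(\omega^h)=\Delta$. Sylvester's determinant identity and \eqref{eq:G} give
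\[
\det(I-\omega A_K)=\det(I-\zeta Y_0)\det(I-GK)=\det(I-\zeta Y(\Delta))=1 .
\]
Hence $A_K$ is nilpotent. To bound its index, we use the matrix inversion lemma:
\begin{align*}
(I-\omega A_K)^{-1}&=\mathcal R+\omega H^{-2}\mathcal R\Pi_3K(I-GK)^{-1}\Pi_1'\mathcal R,\\
(I-GK)^{-1}&=I+\zeta W(\omega^h)Y_2\,(I+\zeta Y(\Delta))\,Y_1W(\omega^{-h})'K .
\end{align*}
As $|\omega|\to\infty$, these expressions grow at most like $|\omega|^{CL}$, because $(I-\zeta Y_0)^{-1}$ grows at most linearly in $\zeta$ by \eqref{eq:block}. So the polynomial $\sum_t\omega^tA_K^t$ has degree at most $CL$. Since $\cX^N=I_N\otimes\tau A_K$, we obtain $\cX^T=0$ with $T\le CLN\le M^C$.

\paragraph{Step 2: a small determinant in the unsatisfiable case.}
Let $\cX=\cA+bE$, where $E$ is real and $\|E\|_\Fr\le(1-\theta^2)M\sqrt{sp}$. We must show that $\rho(\cX)>\varrho$.

The matrix $K=\Psi'E\Phi$ is real, and $\|K\|_\Fr\le M\sqrt{sp}$. Lemma~\ref{lem:filter} provides $\omega_0$ and $\Delta$. Lemma~\ref{lem:test} then provides $\zeta$, and Lemma~\ref{lem:real} provides $z$. Abbreviate $W=W(\omega_0)$, and put
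\[
\hat\Phi=\Phi WY_2,\qquad \hat\Psi=\zeta(I-\zeta Y_0)^{-1}Y_1W^{\Hh}\Psi'E .
\]
Then $\hat\Phi$ is an isometry, and $\|\hat\Psi\|_\Fr\le CM^5\sqrt{sp}$. By \eqref{eq:det0} and \eqref{eq:res},
\begin{equation}\label{eq:fact}
\det(I-\cX/z)=\det(I-\zeta Y_0)\det(I-\hat\Phi\hat\Psi-\Theta E).
\end{equation}
Consider the $q\times q$ matrices
\[
P=I-\hat\Psi\hat\Phi=(I-\zeta Y_0)^{-1}\big(I-\zeta Y(W^{\Hh}KW)\big),\qquad
P_0=(I-\zeta Y_0)^{-1}\big(I-\zeta Y(\Delta)\big).
\]
By \eqref{eq:adm} and Lemma~\ref{lem:filter},
\[
\|P_0^{-1}\|\le CM^4,\qquad \|P-P_0\|_1\le\sqrt q\,\|P-P_0\|_\Fr\le CM^5\lambda p .
\]
Let $\Pi=I-\hat\Phi\hat\Phi^{\Hh}$. Since $\Pi\hat\Phi=0$, the matrix $I+\hat\Phi\hat\Psi\Pi$ has determinant one, and
\[
(I+\hat\Phi\hat\Psi\Pi)(I-\hat\Phi\hat\Psi-\Theta E)=\Pi+\hat\Phi P_0\hat\Phi^{\Hh}+Z,
\]
where $Z=\hat\Phi(P-P_0)\hat\Phi^{\Hh}-\Theta E-\hat\Phi\hat\Psi\Pi\Theta E$. The remainder satisfies
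\[
\|Z\|_1\le\|P-P_0\|_1+\|\Theta\|_\Fr\|E\|_\Fr+\|\hat\Psi\|_\Fr\|\Theta\|\|E\|_\Fr\le C(M^5\lambda+M^6s\delta)p .
\]
The matrix $\Pi+\hat\Phi P_0\hat\Phi^{\Hh}$ is unitarily similar to $I\oplus P_0$. Thus \eqref{eq:pert}, \eqref{eq:fact} and \eqref{eq:neg} yield
\begin{equation}\label{eq:upper}
\log|\det(I-\cX/z)|\le\log|\det(I-\zeta Y(\Delta))|+C(M^9\lambda+M^{10}s\delta)p\le-cM^{-2}p,
\end{equation}
provided that $c_1$ is small enough. The constants in \eqref{eq:upper} do not depend on $N$.

\paragraph{Step 3: a small spectral radius excludes a small determinant.}
Suppose that $\rho(\cX)\le\varrho$. For $|w|<1/\varrho$ we can write
\[
\log\det(I-w\cX)=\sum_{j\ge1}t_jw^j,\qquad |t_j|=|\tr\,\cX^j|/j\le n\varrho^j .
\]
For $|w|\le1$, we have $\det(I-w\cS)=1$ and $\|(I-w\cS)^{-1}\|\le N$. By \eqref{eq:pert}, the real part of the series is bounded above on the unit disk by
\[
\beta:=N\|\cX-\cS\|_1\le N\sqrt n\,\big(\tau\|A_1\|_\Fr+b\|E\|_\Fr\big)\le\theta^NN^2M^Cp .
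\]
On the unit circle, $\beta$ minus this real part is nonnegative and has mean $\beta$. Its Fourier coefficients are therefore at most $\beta$ in modulus, which gives $|t_j|\le2\beta$. Taking the geometric mean of the two bounds, $|t_j|\le\sqrt{2\beta n}\,\varrho^{j/2}$. Since $|z|\ge\theta>\sqrt\varrho$,
\[
\big|\log|\det(I-\cX/z)|\big|\le C\sqrt{\beta n}\le\theta^{N/2}N^2M^Cp ,
\]
again with $C$ independent of $N$. This contradicts \eqref{eq:upper} when $N$ is a sufficiently large multiple of $\lceil\log M\rceil$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Proposition~\ref{prop:core} with $\varrho=r/\mu$ and $M=\lceil9g^2\mu\alpha\rceil$. Return
\[
A=\mu\cA,\qquad \kappa=\Big\lfloor\frac1{8g\alpha\mu^2\varepsilon}\Big\rfloor .
\]
Since $M^{-C}\le\varepsilon\le M^{-2}$, we have $8g^3\alpha\le\kappa\le\alpha^C$. This proves the first statement.

If $\varphi$ is satisfiable, take $F=\mu(\cX-\cA)$. Then $A+F=\mu\cX$ has norm at most $\mu$, and its $T$-th power vanishes. In particular, $S_F\preceq gI$. By \eqref{eq:diff}, \eqref{eq:basic} and $\kappa\ge g$,
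\[
J(F)-J^*\le4g\kappa\big(\|F\|_\Fr^2+\|F^*\|_\Fr^2\big)\le4g\kappa\mu^2\varepsilon n+\frac{4g^3n}\kappa\le\frac n\alpha\le\frac{J^*}\alpha .
\]

If $\varphi$ is unsatisfiable and $\rho(A+F)\le r$, apply the second statement of Proposition~\ref{prop:core} to $\cX=(A+F)/\mu$. Since $S_F\succeq I$,
\[
J(F)\ge\kappa\|F\|_\Fr^2\ge\kappa\mu^2M^2\varepsilon n\ge\frac{M^2n}{16g\alpha}\ge\alpha gn\ge\alpha J^* .
\]
This completes the proof. \qed

\section{Conclusion}\label{sec:end}

We have studied the discounted stochastic LQR problem over stabilizing gains. The Riccati solution, to which PI and its primal-dual form converge, solves this problem exactly when it happens to be stabilizing. In general, the problem is NP-hard to approximate within any constant factor. This holds for sparse, fully actuated plants whose parameters do not grow with the dimension, and it persists when stability is relaxed to any radius below $\gamma^{-1/2}$. An efficient design with a guarantee must therefore assume more about the plant or use a richer class of controllers. We have not determined the exact exponent in the ratio $\kappa^{\Theta(1)}$, and our construction does not cover plants with a fixed number of inputs.

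\appendix

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

We use the fact that $\mathrm{SL}_3(\mathbb Z)$ has property (T), in the following form \cite[Chapter 1]{bekka}. There is an absolute constant $C$ such that, in every orthogonal representation of this group, each vector $x$ lies within distance $C\max_\sigma|\sigma x-x|$ of a fixed vector. Here $\sigma$ ranges over the six elementary matrices $I+\mathbf e_i\mathbf e_j'$, $i\neq j$.

Identify $\{1,\dots,D\}$ with the projective plane over $\mathbb F_{\mathfrak q}$. The group $\mathrm{SL}_3(\mathbb Z)$ acts on it through $\mathrm{SL}_3(\mathbb F_{\mathfrak q})$, and this action is 2-transitive. Every permutation is a product of two permutations that square to the identity and preserve its cycles. The fifteen matrices on $\R^\Omega\otimes\R^D$ are the following.
\begin{enumerate}
\item Twelve matrices arise by factoring the six permutations $I\otimes\sigma$ in this way.
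\item One is the diagonal matrix $U$ with entries $\chi_o(a)$, for $o\in\Omega$ and $a\le D$. To define it, let $D_0$ be the largest power of two not exceeding $D$, so that $D_0>D/2>|\Omega|$. The $\chi_o$ are distinct nonconstant Walsh functions on the first $D_0$ positions, extended by $1$. Each takes either sign at least $D/4$ times, and any two differ in at least $D/4$ positions.
\item Two arise by factoring a permutation of $\Omega$ that cycles through the ports of each unknown, and tensoring with $I_D$.
\end{enumerate}
All of them commute with $\cD$. Put $\mathsf d(K)=\max_j\|K-U_jKU_j\|_\Fr$. This function is 2-Lipschitz, so moving $K$ by $C\mathsf d(K)$ increases it by at most a constant factor.

Apply property (T) to the action by conjugation with $I\otimes\sigma$. By 2-transitivity, $K$ is within $C\mathsf d(K)$ of a matrix
\[
\tilde K=K_1\otimes I_D+K_2\otimes(\mathbf 1\mathbf 1'-I_D).
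\]
Consider conjugation by $U$. It reverses the sign of at least $1/4$ of the copies of each off-diagonal entry of $K_1$. For each entry of $K_2$, it reverses the sign of a fraction at least $(D/4-1)/(D-1)\ge1/8$ of the copies. Hence, with $K_3$ the diagonal part of $K_1$,
\[
\|\tilde K-K_3\otimes I_D\|_\Fr^2\le2\|\tilde K-U\tilde KU\|_\Fr^2\le C\mathsf d(K)^2 .
\]
Finally, the cycles in the third item have length at most $18$. Averaging $K_3$ over each cycle therefore moves $K_3\otimes I_D$ by at most $C\mathsf d(K_3\otimes I_D)\le C\mathsf d(K)$. The result belongs to $\cD$. \qed

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

Let $\omega_1$ be an $h$-th root of $\omega_0$ with $|\omega_1-1|\le\pi/h$. Let $\omega$ be the $L$-th root of $\zeta$ closest to $\omega_1$. By \eqref{eq:adm}, $|\omega|\le1$ and $|\omega-\omega_1|\le C(\log M)/L$. We will take $h$ larger than a constant and $L\ge hd\log M$, so that $|\omega-1|\le C/h$. Put $z=\theta\omega^{-1/N}$, using the principal branch. Then
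\[
\tau z^{-N}=\omega,\qquad |z-\theta|\le C/h,\qquad \theta\le|z|\le(1+\theta)/2 .
\]
On the disk $|z|\le(1+\theta)/2$, the functions $u(z)$ and $v(z)$ are bounded and Lipschitz, uniformly in $N$.

The cyclic block structures of $\cA$ and $A_0$ give
\[
\det(I-\cA/z)=\det(I-\omega A_1)=\det(I-\omega A_0)=\det(I-\zeta Y_0),
\]
which is \eqref{eq:det0}. Next, $\cA^N=I_N\otimes\tau A_1$ and $(zI-\cA)^{-1}=(z^NI-\cA^N)^{-1}\sum_{t=0}^{N-1}z^{N-1-t}\cA^t$. Reading off the blocks yields the exact formula
\begin{equation}\label{eq:exact}
b(zI-\cA)^{-1}=u(z)v(z)'\otimes\omega H^{-2}(I-\omega A_1)^{-1}-b\,\Lambda(z)\otimes I_{n_1}.
\end{equation}
Here $\Lambda(z)$ is strictly lower triangular with entries $z^{i-j-1}$, so $\|\Lambda(z)\|\le C$. With $\mathcal R_0=(I-\omega A_0)^{-1}$,
\[
(I-\omega A_1)^{-1}=\begin{bmatrix}I&\omega HC_0\mathcal R_0&\omega^2H^2C_0\mathcal R_0B_0\\0&\mathcal R_0&\omega H\mathcal R_0B_0\\0&0&I\end{bmatrix}.
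\]
Each nonzero $q\times q$ block of $\mathcal R_0$ is a nonnegative power of $\omega$ times one of $I$, $(I-\zeta Y_0)^{-1}$ and $Y_0(I-\zeta Y_0)^{-1}$. Thus $\|\mathcal R_0\|\le CLM^4$. Since $\|W_j\|\le1$, we also have $\|B_0\|,\|C_0\|\le CL$ and $\|A_1\|\le CHL$. Finally, $\|\Gamma(\zeta)\|\le CM^4$.

We pass from the main term of \eqref{eq:res} to \eqref{eq:exact} by four changes.
\begin{enumerate}
\item Replace $u(\theta)v(\theta)'$ by $u(z)v(z)'$. Since $W(\omega_0)$ is an isometry, the error has norm at most $CM^4/h$. Its rank is at most $2q$.
\item Replace $W(\omega_1^h)\Gamma(\zeta)W(\omega_1^{-h})'$ by $G(\omega)$; see \eqref{eq:G}. For $j\le d$, we have $|\omega^{\pm hj}-\omega_1^{\pm hj}|\le Chd(\log M)/L$. So the error has norm at most $CM^4hd^3(\log M)/L$ and rank at most $2q$.
\item Add the blocks of $\omega H^{-2}(I-\omega A_1)^{-1}$ other than the upper right block, which is $G(\omega)$. The error has norm at most $CL^2M^4/H$ and rank at most $n_1\le C(s+L)p$.
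\item Add the last term of \eqref{eq:exact}. It has norm at most $C\theta^N$ and rank at most $Nn_1$.
\end{enumerate}
The Frobenius norm is at most the operator norm times the square root of the rank. We may therefore choose $h$, then $L$, then $H$, and then $N_0$, so that each error has operator norm at most $\delta/4$ and Frobenius norm at most $\delta\sqrt p/4$. We also take $N_0$ so large that $\tau(\|A_1\|+1)\le1$. Each of $h,L,H$ is polynomial in $M/(\lambda\delta)$, and $N_0$ is logarithmic in it. None of them depends on $\varphi$, $\omega_0$ or $\zeta$. \qed

\end{document}
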